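# The Sample Complexity of Reusing Data Across Differentially Private Subroutines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ differentially private algorithms are chosen adaptively, and that each is known to succeed on $m$ fresh i.i.d. samples. Giving each its own batch costs $km$ samples. Düngler and Sanyal (2025) pay this factor in their deflation method for private $k$-PCA. They ask whether samples can be reused across rounds, since privacy alone would cost only $\sqrt k$. We answer this question for arbitrary private algorithms, with arbitrary outputs and success criteria. For constant $\varepsilon$ and inverse-polynomial $\delta$, keeping all $k$ calls successful takes
$$\tilde\Theta\big(\min\{km,\ m^2+m\sqrt k\}\big)$$
samples. If the reuse procedure must itself be private, $\tilde O(m\sqrt k+m^3)$ samples suffice, which is optimal for $k\ge m^4$. The bounds are information-theoretic and do not depend on the size of the data domain or the output space.

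## 1 Introduction

Many private algorithms call a private subroutine repeatedly, with each call depending on earlier answers. Düngler and Sanyal [DS25] reduce private stochastic $k$-PCA to $k$ calls of any private 1-PCA oracle. The oracle is only guaranteed to work on data independent of the current projection, so every call receives a fresh batch. They observe that advanced composition would charge only $\sqrt k$ for reusing a batch, and leave open whether reuse is safe. They later obtained the optimal dependence on $k$ for PCA by giving up deflation [DS26].

The question about reuse remains, and it is not specific to PCA: *does the accuracy of private algorithms compose as well as their privacy?* Running every call on the same batch does not work.

**Example 1 (Reuse can fail in round two).** The first algorithm releases the sum of $m$ fair bits plus $\mathrm{Lap}(1/\varepsilon)$ noise. The second computes its own noisy sum and gives up if the result is within $20/\varepsilon$ of the first answer. Both are $\varepsilon$-DP. On a fresh batch, the second gives up with probability $O(1/(\varepsilon\sqrt m))$. On the same batch, it gives up with probability above $0.99$.

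Adaptive data analysis achieves $\sqrt k$ when the answers have a special form: means, low-sensitivity statistics, empirical minimizers, scalar estimates, or a few bits [BNS+16, FS17, Bla23, GLL+26]. A general subroutine may return a subspace or a synthetic dataset, and the data holder may be unable to check the answer. At this generality, subsampling combined with the max-information bound of [RRST16] needs an $\tilde O(1/\sqrt m)$-private transcript. That leads to $\tilde O(m^{3/2}\sqrt k)$ samples.

**Our Contributions.** We determine the cost of reuse up to logarithmic factors. For constant $\varepsilon$ there are three regimes.

| Number of calls | Samples necessary and sufficient |
|---|---|
| $k\le m$ | $km$ |
| $m\le k\le m^2$ | $m^2$ |
| $k\ge m^2$ | $m\sqrt k$ |

Fresh batches are therefore optimal for the first $m$ calls, and the next $m^2$ calls cost only logarithmic factors. After that, accuracy obeys the same $\sqrt k$ law as privacy. We also give a version whose entire transcript has the same $\varepsilon$ as a single call, using $\tilde O(m\sqrt k+m^3)$ samples.

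We build on the idea of Gribelyuk et al. [GLL+26] that a reused sample can be repaired by reweighting it. For a statistical query, the query itself says how the weights should change. A general algorithm is a nonlinear function of $m$ samples, so the direction of repair must be computed from the data being repaired. Our main technical contribution is to compute it with very little leakage.

Section 2 defines the problem, Section 3 states the results, and Section 4 gives the main steps of the proof. Section 5 discusses related work and what remains open. Complete proofs are in the appendix.

## 2 Problem formulation

The data domain $\mathcal X$ and the output space $\mathcal Y$ are arbitrary countable sets. For a measure $\mu$ and a function $u$, we write $\mu(u)=\int u\,d\mu$.

**Definition 1 (Differential privacy).** An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr[A(z)\in B]\le e^\varepsilon\Pr[A(z')\in B]+\delta$ for all events $B$ and all inputs $z,z'$ that differ in one entry. An interactive algorithm is DP if its transcript is DP against every analyst.

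**Definition 2 (Reuse game).** A *curator* holds $n$ i.i.d. samples from an unknown distribution $P$. An *analyst* may know $P$, but sees only the curator's answers. In round $t=1,\dots,k$:

1. The analyst chooses a randomized algorithm $A_t:\mathcal X^m\to\mathcal Y$ and a failure set $B_t\subseteq\mathcal Y$.
2. The curator receives the description of $A_t$, but not $B_t$, and returns $y_t\in\mathcal Y$.

The curator *fails* if $y_t\in B_t$ for some $t$.

**Assumption A.** For some $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1/2)$, the following hold in every round.

- **A.1** $A_t$ is $(\varepsilon,\delta)$-DP.
- **A.2** $\Pr_{z\sim P^m}[A_t(z)\in B_t]\le\beta$.

Fresh batches use $km$ samples and fail with probability at most $k\beta$. Without A.1 they cannot be improved. Indeed, take $P$ uniform on a huge unknown set, let $A_t$ print its batch, and count repeated or out-of-support points as failures.

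**Example 2 (Deflation).** Work at finite precision, and let $\Pi$ project away from $y_1,\dots,y_{t-1}$. Let $A_t$ run a private 1-PCA oracle with projection $\Pi$. Let $B_t$ contain every output except the unit vectors $u\in\mathrm{Im}(\Pi)$ with $u^\top\Sigma u\ge(1-\zeta^2)\|\Pi\Sigma\Pi\|_2$. Then A.2 is the stochastic ePCA guarantee of [DS25].

## 3 Main Results

### 3.1 Our Algorithm

Let $L\ge\max\{L_0,\ln(km/(\varepsilon\beta))\}$ be an integer, where $L_0$ is a large absolute constant. Set
$$b=e^{-L},\quad M=4m+16L,\quad J=\lceil\log_2M\rceil+1,\quad \tau=\frac1{3J},\quad \eta=\frac1{ML^4},\quad U_j=2^{J-j}.$$

**Padding.** Let $\mathcal Z=\mathcal X\cup\{\bot\}$. We extend each submitted algorithm $A$ to $\mathcal Z^M$. Shuffle the input and keep the first $m$ entries other than $\bot$, filling up with a default point if needed. Then shuffle again and run $A$. Changing one input replaces at most one kept entry, so the extension is symmetric and $(\varepsilon,\delta)$-DP.

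We also call the extension $A$, and write $p_\mu$ for its output law on $M$ i.i.d. draws from $\mu$. We compare two input distributions by
$$D(\mu,\nu)=\sup_{B\subseteq\mathcal Y}\ \ln\frac{p_\mu(B)+b}{p_\nu(B)+b}.$$

**Pools.** A *pool* consists of $N$ samples $x_i$ with weights $w_i\in[\frac14,\frac34]$. It represents the distribution
$$\mu=\frac1N\sum_i\big(w_i\delta_{x_i}+(1-w_i)\delta_\bot\big).$$
To draw from $\mu$, pick a uniform index $i$ and return $x_i$ with probability $w_i$, and $\bot$ otherwise.

**Monitors.** A *monitor* is the AboveThreshold algorithm. It draws a secret threshold $2\tau+\mathrm{Lap}(\tau/(40L))$. It *fires* on the first submitted value that exceeds this threshold after fresh $\mathrm{Lap}(\tau/(20L))$ noise is added.

> **Algorithm 1: Reuse**
>
> Split the data among $2L$ epochs. Each epoch has pools $\mu_0,\dots,\mu_J$ and monitors $1,\dots,J$. Each pool has $N$ spare samples. All weights start at $\frac12$. On receiving $A$:
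>
> 1. For $j=1,\dots,J$, submit $D(\mu_{j-1},\mu_j)$ to monitor $j$, stopping if it fires.
> 2. If no monitor fires, return $y\sim p_{\mu_0}$.
> 3. If monitor $j$ fires, obtain a function $G\leftarrow\mathrm{Witness}(A,\mu_{j-1},\mu_j)$. Replace any samples that Witness has *spent* by spares of weight $\frac12$.
> 4. With fresh $\xi_i\sim\mathcal N(0,1)$, update both pools by
> $$w_i\leftarrow\mathrm{clip}_{[1/4,3/4]}\big(w_i-\eta c\,(G(x_i)+\sigma\xi_i)\big),$$
> where $c=1$ in pool $j-1$ and $c=-\frac12$ in pool $j$.
> 5. Restart monitor $j$. If it has now fired $U_j$ times, move to the next epoch. Go to step 1.
>
> If the epochs run out, return a fixed answer from then on.

Section 4 gives two versions of Witness, each with its own noise level $\sigma$. Only pool 0 produces answers. The other pools are touched less and less often, and the last one is effectively fresh. Agreement along the chain therefore certifies pool 0.

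### 3.2 Upper Bound

**Theorem 1 (Main Theorem).** *Suppose Assumption A holds with $\delta\le e^{-30L}$. For every $P$ and every analyst, Algorithm 1 fails with probability at most $20k\beta$ in each of the following configurations.*

- ***Utility.*** *With SampledWitness, it uses $n=L^{O(1)}(\varepsilon m\sqrt k+m^2)$ samples.*
- ***Utility and privacy.*** *With ExactWitness, it uses $n=L^{O(1)}(m\sqrt k+m^3)$ samples. It is then also $(\varepsilon,e^{-10L})$-DP on all datasets, against all analysts satisfying A.1.*

*Remark.* When $\delta=e^{-30L}$, the second configuration is $(\varepsilon,\delta^{1/3})$-DP. Its leading term $m\sqrt k$ is what subsampling and advanced composition charge for privacy alone. We have not optimized the logarithmic factors.

### 3.3 Lower Bounds

**Theorem 2 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda=\ln(2/\delta)\ln(2/\beta)$ and $\varepsilon^2m\ge C\Lambda$. Suppose a curator, private or not, fails with probability at most $1/10$ for all $\mathcal X,\mathcal Y,P$ and all analysts satisfying Assumption A. Then*
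$$n\ \ge\ c\,m\min\Big\{k,\frac{\varepsilon^2m}{\Lambda}\Big\}+\frac{c\,\varepsilon m\sqrt k}{\ln(2/\beta)}.$$

The second term follows from Steinke and Ullman [SU15]. The first holds even when every $A_t$ is the same Gaussian mean estimator. Success there means that the new error is small and is not aligned with the sum of the earlier errors.

Combining Theorems 1 and 2 with fresh batches gives the characterization.

**Corollary 1.** *Fix a constant $\varepsilon\in(0,1]$. Let $\beta=1/(200k)$, take the smallest allowed $L$, and let $\delta=e^{-30L}$. If $m$ is at least a large constant times $L^2$, the least $n$ that achieves failure probability $1/10$ is*
$$\tilde\Theta\big(\min\{km,\ m^2+m\sqrt k\}\big).$$
*The same holds for $(\varepsilon,\delta^{1/3})$-DP curators when $k\le m$ or $k\ge m^4$.*

**Consequence for deflation.** PCA oracles in dimension $d$ typically need $m\gtrsim d\ge k$. For constant $\varepsilon$, this is the first regime. There, no reuse theorem that relies only on A.1 and A.2 can remove the factor $k$. This limits oracle-independent arguments. It is not a lower bound for PCA itself.

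## 4 Technical Results

From now on, set
$$R=L^4,\qquad \lambda=4L/\tau,\qquad \theta=2\varepsilon M/N,\qquad\text{and assume}\quad L^{16}M^2\le N\le e^{4L}.$$
The number $\theta$ is the privacy cost of running $A$ once on a pool.

**Definition 3 (Witness oracle).** An *$\varepsilon_W$-witness oracle* has a noise level $\sigma\le\sqrt M$. Given $A$ and pools $\mu,\nu$, it spends at most $MR$ samples and returns $G:\mathcal Z\to[-32M,32M]$ with $G(\bot)=0$. For every input, the following hold over its own coins.

- **W.1** If $D(\mu,\nu)\ge\tau$, then $\mathbb E[(\mu-\nu)(G)]\ge\tau/5$.
- **W.2** $\mathbb E[(\mu+\nu)(G^2)]=O(ML^2)$.
- **W.3** For each sample $i$, there is a *record* of steps 3 and 4, independent of $\xi_i$, that is $(\varepsilon_W,O(e^{-12L}))$-DP in $(x_i,w_i)$. It reveals whether $i$ was spent. If $i$ was not spent, then:
  - the record and all inputs determine $G$;
  - the record and the inputs other than $(x_i,w_i)$ determine the new state of all other samples, and a function $G^i$ with $\|G^i-G\|_\infty\le L^{-2}$.

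**Theorem 3 (Meta Theorem).** *Under the hypotheses of Theorem 1, run Algorithm 1 with an $\varepsilon_W$-witness oracle. For a large absolute constant $C$, let*
$$\kappa=C\sqrt L\,\Big(\sqrt M(\varepsilon_W+L^2\theta)+\sqrt k\,\theta\Big).$$
*If $\kappa\le L^{-4}$, the failure probability is at most $20k\beta$. If, in addition, the oracle never spends a sample, the algorithm is $(\kappa,e^{-10L})$-DP.*

Each weight performs online gradient descent, and privacy supplies a nearby comparator that removes the sample's bias. In a weighted sum of the regret bounds, all terms involving $P$ cancel. What remains bounds the number of firings.

We now construct the oracles. For $h:\mathcal Y\to[0,1]$, let $f_h(z)=b+\mathbb E\,h(A(z))$. For a symmetric function $f$ of $M'$ arguments, write
$$f(\pi)=\mathbb E_{z\sim\pi^{M'}}f(z),\qquad \nabla_\pi f(x)=\mathbb E_{z\sim\pi^{M'-1}}\big[f(x,z)-f(\bot,z)\big].$$
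Given $\mu,\nu$, define
$$\pi_s=(1-s)\nu+s\mu,\quad \bar p=\int_0^1p_{\pi_s}\,ds,\quad q=e^\tau(p_\nu+b^2\bar p),\quad h=\min\{1,p_\mu/q\}^\lambda. \tag{1}$$
Where $q=0$ we also have $p_\mu=0$, and we set $h=0$. The function $h$ is a smoothed likelihood-ratio test.

> **Algorithm 2: ExactWitness** ($\sigma=\sqrt M$, no samples spent)
>
> Return $\displaystyle G=M\int_0^1\frac{\nabla_{\pi_s}f_h}{f_h(\pi_s)}\,ds$.

By symmetry, $\frac d{ds}f_h(\pi_s)=M(\mu-\nu)(\nabla_{\pi_s}f_h)$. Hence this $G$ satisfies
$$(\mu-\nu)(G)=\ln f_h(\mu)-\ln f_h(\nu). \tag{2}$$

The second oracle estimates the same function. It gives up the privacy of $\tilde O(m)$ samples and leaks much less about the rest.

> **Algorithm 3: SampledWitness** ($\sigma=0$)
>
> 1. Draw $s$ uniformly from $[0,1]$. Fill columns $2,\dots,M$ of an array with $R$ i.i.d. draws each from $\pi_s$. Every sample whose index is picked is spent.
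> 2. For $x\in\mathcal Z$, let $K_x$ be the output law of $A$ on $x$ together with one uniform entry from each column. Where $K_\bot(y)>0$, put $\chi_y(x)=\min\{K_x(y)/K_\bot(y),\,e\}-1$.
> 3. Let $Q=\max\{16f_h(\pi_s),\,2K_\bot(h)\}$ and $\rho(y)=K_\bot(y)h(y)/Q$. Give the remaining mass, which is at least $\frac12$, to a symbol $*$ with $\chi_*=0$.
> 4. Draw $y_1,\dots,y_M$ i.i.d. from $\rho$ and return $G=16\sum_l\chi_{y_l}$.

**Theorem 4.** *Under the hypotheses of Theorem 1, ExactWitness is a witness oracle with $\varepsilon_W=O(L^3\theta\sqrt N)$. SampledWitness is a witness oracle with $\varepsilon_W=O(L^3\theta\sqrt M)$.*

The array is needed for W.2. With one entry per column, the second moment could be of order $M^2$, as it is for a noisy parity. An entropy argument shows that polylogarithmically many entries bring it down to $\tilde O(M)$.

## 5 Related Work and Open problems

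**Related Work.** The closest work is that of Gribelyuk et al. [GLL+26], who answer $k$ adaptive statistical queries to error $\alpha$ with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. They show that privacy leaves a sample that is accurate after reweighting, and that the weights can be learned from failed predictions. We claim no novelty for this strategy. Our contribution is its extension to arbitrary private algorithms through Theorem 4, and the resulting characterization.

Related ideas appear in private multiplicative weights [HR10], the reusable holdout [DFH+15], and the posterior view of generalization [JLN+20]. Condition W.3 is a form of joint differential privacy [KPRU14]. The entropy step in Lemma 5 follows the proof of Chang's inequality in [IMR14].

Feldman and Steinke [FS17] use $\tilde O(m\sqrt k)$ samples for approximate medians of scalar estimators. Blanc [Bla23] obtains low bias with $O(m\sqrt{k|\mathcal Y|})$ samples. Neither needs the subroutines to be private, but both restrict their outputs. The term $m^2$ parallels the quadratic cost of converting privacy into replicability [BGH+23]. Gu et al. [GKTY26] use privacy to justify reuse within one particular PCA algorithm.

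**Open Problems.** For curators that must themselves be private, our bounds do not match when $m\ll k\ll m^4$: the additive term lies between $m^2$ and $m^3$. For small $\varepsilon$, there is a gap between $\varepsilon^2m^2$ and $m^2$. Finally, our curator evaluates output probabilities of the submitted algorithms and is not computationally efficient in general.

## 6 Conclusion

Privacy of a subroutine is enough to make its samples reusable, whatever it outputs and however success is judged. For constant $\varepsilon$, the savings begin after about $m$ calls and reach the full factor $\sqrt k$ after about $m^2$ calls.

# Appendix

Appendix A collects preliminaries. Appendices B, C, D and E prove Theorems 3, 4, 1 and 2, respectively.

## A Preliminaries

Constants in $O(\cdot)$ are absolute, and $L_0$ is chosen after them. Our parameters satisfy
$$M\le5e^L,\quad J\le2L,\quad M\le2^{J-1}<2M,\quad \lambda=O(L^2),\quad e^{-5L}\le\theta\le\frac2{L^{16}M}.$$

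We use four known facts.

**Gaussian mechanism** [DR14]. Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $\Delta$ is $(\Delta\sqrt{2\ln(2/\delta')}/\sigma,\ \delta')$-DP, provided the first parameter is at most 1.

**AboveThreshold** [DR14]. On adaptive queries of sensitivity $\Delta$, AboveThreshold with threshold noise $\mathrm{Lap}(2\Delta/\varepsilon')$ and query noise $\mathrm{Lap}(4\Delta/\varepsilon')$ is $(\varepsilon',0)$-DP.

**Composition** [KOV15]. An adaptive composition of $(\varepsilon_i,\delta_i)$-DP mechanisms is $\big(\sqrt{2S\ln(1/\delta')}+S/2,\ \delta'+\sum_i\delta_i\big)$-DP, where $S=\sum_i\varepsilon_i^2$. Interactive pure-DP mechanisms may be interleaved with the others. Indeed, for a fixed pair of inputs, each is an interactive post-processing of one randomized-response bit with the same parameter [VW21].

**Modified log-Sobolev inequality** [BLM13, Theorem 6.6]. Let $Z$ be a bounded function of independent variables, and let $Z_i$ not depend on the $i$-th variable. With $\phi(x)=e^x-x-1$,
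$$\mathrm{Ent}(e^{\alpha Z})\le\sum_i\mathbb E\big[e^{\alpha Z}\phi(-\alpha(Z-Z_i))\big].$$

The next lemma is the usual amplification by subsampling.

**Lemma 1.** *Let $h:\mathcal Y\to[0,1]$. Changing one argument changes $f_h$ by a factor of at most $e^\varepsilon$. If $\mathrm{TV}(\mu,\mu')\le1/N$, then*
$$f_h(\mu)\le e^\theta f_h(\mu'),\qquad p_\mu(h)\le e^\theta p_{\mu'}(h)+\delta.$$

*Proof.* The first claim holds because $\delta\le\varepsilon b$. Now fix all arguments but one, and let $u(x)$ be the resulting value of $\mathbb E\,h(A(\cdot))$. Then
$$\mu(u)-\mu'(u)\le\frac{\sup u-\inf u}N\le\frac{2\varepsilon\mu'(u)+\delta}N.$$
Switching the $M$ arguments one at a time gives $p_\mu(h)\le e^\theta(p_{\mu'}(h)+M\delta/N)$. The same argument applies to $f_h$ with no additive term. ∎

## B Proof of the Meta Theorem

Fix an epoch and condition on everything before it. The samples of this epoch are still i.i.d.

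For a sample $i$ belonging to pool $\ell$ or its spares, define the *view* $V_i$ to consist of:

- all other samples, the analyst's coins and the transcript;
- all monitor outcomes, and the coins of operations that do not involve pool $\ell$;
- the records from W.3 and the variables $\xi_i$.

The view stops if $i$ is spent. While $i$ is still a spare, oracle calls do not depend on it and are recorded in full. By induction, the view determines all other weights, and the view together with $x_i$ determines $w_i$.

**Lemma 2.** *The view $V_i$ is $(\varepsilon_\ell,e^{-10L})$-DP in $x_i$, where $\varepsilon_\ell=\kappa2^{-\ell/2}$.*

*Proof.* Changing $(x_i,w_i)$ moves $\mu_\ell$ by at most $1/N$ in total variation. By Lemma 1, monitor queries have sensitivity $\theta$, so each monitor instance is $O(L^2\theta)$-DP.

Only monitors $\ell$ and $\ell+1$ involve pool $\ell$. They account for at most $6M2^{-\ell}$ instances, and at most as many oracle calls. If $\ell=0$, there are also at most $k$ answers, each $(\theta,\delta)$-DP. The squared privacy parameters therefore sum to
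$$O\big(2^{-\ell}\,[M(\varepsilon_W^2+L^4\theta^2)+k\theta^2]\big).$$
Apply composition with $\delta'=e^{-11L}$. ∎

If no sample is ever spent, every view contains the whole transcript. This proves the privacy claim of Theorem 3.

An epoch draws at most $e^{2L}$ Laplace variables. Except with probability $e^{-8L}$, all have magnitude at most $\tau/2$, and we then say the noise is *small*. With small noise, firing implies $D\ge\tau$ and silence implies $D\le3\tau$.

**Lemma 3.** *The epoch is abandoned in step 5 with probability at most $1/2$.*

*Proof.* Let $T_j$ count the firings of monitor $j$, and put $\Phi=\sum_jT_j/U_j\le J$. Abandoning the epoch requires $\Phi\ge1$, so it suffices to show $\mathbb E\Phi\le1/2$.

*Step 1: one sample.* Fix $i$ as above, and let $u$ range over the updates applied to its weight. Let $w_u$ be the weight just before update $u$, and put $\gamma_u=c_u(G_u(x_i)+\sigma\xi_{u,i})$. Clipping does not increase the distance to any $r\in[\frac14,\frac34]$. Expanding $(w_u-\eta\gamma_u-r)^2$ and telescoping gives, for all such $r$ simultaneously,
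$$\sum_u\gamma_uw_u\le r\sum_u\gamma_u+\frac{(r-1/2)^2}{2\eta}+\frac\eta2\sum_u\gamma_u^2. \tag{3}$$

The function $Z(x)=\sum_uc_u(G^i_u(x)+\sigma\xi_{u,i})$ is determined by $V_i$. Choose $r=e^{-\varepsilon_\ell}/2$ if $Z(x_i)\ge0$, and $r=e^{\varepsilon_\ell}/2$ otherwise. Then $|r-\frac12|\le\varepsilon_\ell$.

Let $x'\sim P$ be independent of everything. By Lemma 2, $(x_i,V_i)$ and $(x',V_i)$ are $(\varepsilon_\ell,e^{-10L})$-indistinguishable. For two such laws and any $\psi\ge0$, Cauchy–Schwarz on the excess mass gives
$$\mathbb E\psi\le e^{\varepsilon_\ell}\mathbb E'\psi+e^{-5L}(\mathbb E\psi^2)^{1/2}.$$
Both $Z(x_i)$ and $Z(x')$ have second moment $O(M^4)$. Apply the inequality to the positive part in one direction and to the negative part in the other:
$$\mathbb E[rZ(x_i)]=\tfrac12\mathbb E\big[e^{-\varepsilon_\ell}Z(x_i)_+-e^{\varepsilon_\ell}Z(x_i)_-\big]\le\tfrac12\mathbb EZ(x')+O(M^2e^{-5L}).$$

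Each $\xi_{u,i}$ is centered and independent of the past. Replacing $G_u^i$ by $G_u$ costs at most $L^{-2}$ per update. Taking expectations in (3) therefore gives
$$\mathbb E\sum_uc_u\Big(w_uG_u(x_i)-\tfrac12P(G_u)\Big)\le\frac{\varepsilon_\ell^2}{2\eta}+O(M^2e^{-5L})+\mathbb E\sum_u\Big(2L^{-2}+\frac\eta2\big(G_u(x_i)^2+M\big)\Big).$$

*Step 2: one pool.* Sum over the $2N$ samples assigned to pool $\ell$ and divide by $N$. Exactly $N$ of them take part in each update.

Let $\mu_\ell$ denote the pool at the time of the oracle call. At most $MR$ samples are replaced after the call, so the average of $w_iG(x_i)$ is $\mu_\ell(G)\pm O(M^2R/N)$. This error is $O(L^{-2})$. Similarly, the average of $G(x_i)^2$ is at most $4\mu_\ell(G^2)+M$. By W.2 and $\eta ML^2=L^{-2}$,
$$\mathbb E\sum_uc_u\Big(\mu_\ell(G_u)-\tfrac12P(G_u)\Big)\le\frac{\varepsilon_\ell^2}\eta+O(M^2e^{-5L})+O(L^{-2})\,\mathbb E[T_\ell+T_{\ell+1}]. \tag{4}$$
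Here $u$ ranges over the updates of pool $\ell$, and $T_0=T_{J+1}=0$.

*Step 3: all pools.* Multiply (4) by $2^{\ell+1-J}$ and sum over $\ell$. A firing of monitor $j$ has coefficient $1/U_j$ in pool $j-1$ and $-1/U_j$ in pool $j$. The terms $P(G)$ cancel, leaving $(\mu_{j-1}-\mu_j)(G)/U_j$.

By W.1, the left side is at least $\frac\tau5\mathbb E\Phi-O(JMe^{-8L})$, where the error covers firings with $D<\tau$. On the right side,
$$\sum_\ell2^{\ell+1-J}\frac{\varepsilon_\ell^2}\eta\le(J+1)\kappa^2L^4=O(L^{-3}).$$
Thus $\frac\tau5\mathbb E\Phi\le O(L^{-3})+O(L^{-2})\mathbb E\Phi$. Since $\tau\ge1/(6L)$, we get $\mathbb E\Phi=O(L^{-2})\le1/2$. ∎

*Proof of the failure bound in Theorem 3.* Suppose round $t$ is answered in this epoch and the noise so far is small. All monitors were silent, so
$$p_{\mu_0}(B_t)+b\le e^{3\tau J}\big(p_{\mu_J}(B_t)+b\big)=e\,f_{1_{B_t}}(\mu_J).$$

Consider a second run with the same coins in which monitor $J$ is skipped. This run never touches pool $J$. It agrees with the real run until monitor $J$ fires, and since $U_J=1$, the real epoch gives no answers after that. We may therefore bound the right side using the pair $(A_t,B_t)$ of the second run, which is independent of pool $J$. All weights in that pool equal $\frac12$.

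Draw $M$ entries from $\mu_J$, and replace the sample behind each repeated index by a fresh one. The resulting tuple has law $\tilde P^M$, where $\tilde P=(P+\delta_\bot)/2$, and it is independent of the indices. Each replacement changes $f_{1_{B_t}}$ by a factor of at most $e$. Moreover,
$$\mathbb E\,e^{\#\text{repeats}}\le\prod_{a<M}\big(1+(e-1)a/N\big)\le e^{M^2/N}\le1.1.$$
A tuple from $\tilde P^M$ has fewer than $m$ entries other than $\bot$ with probability at most $e^{-M/8}\le b$. By A.2, $f_{1_{B_t}}(\tilde P)\le\beta+2b\le3\beta$.

An epoch thus produces a failure with probability at most $9k\beta+e^{-8L}$. By Lemma 3, at most two epochs are started in expectation, and all are exhausted with probability at most $4^{-L}$. The total is at most $20k\beta$. ∎

## C Analysis of the witness oracles

### C.1 Supporting Lemmas

**Lemma 4.** *Let $h$ be as in (1).*

*(a) If $D(\mu,\nu)\ge\tau$, then $\ln f_h(\mu)-\ln f_h(\nu)\ge\tau/4$.*

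*(b) Let $h'$ be defined from $\mu',\nu'$, each within total variation $1/N$ of $\mu,\nu$. Then $|h'-h|\le4\lambda\theta h+g$ for some $g:\mathcal Y\to[0,1]$ with $\bar p(g)\le e^{-27L}$.*

*Proof.* Write $p=p_\mu$, and note that $\sum_yq(y)\le2$.

(a) The hypothesis gives $\sum(p-e^\tau p_\nu)_+\ge(e^\tau-1)b$. Split the sum $\sum h\,(p-e^{-3\tau/4}q)$ into three parts.

- Where $p\ge q$, the contribution is at least $\sum(p-q)_+\ge(e^\tau-1)b-2b^2$.
- Where $e^{-3\tau/4}q\le p<q$, it is nonnegative.
- Elsewhere $h\le b^3$, so it is at least $-2b^3$.

Since $e^{\tau/4}p_\nu\le e^{-3\tau/4}q$ and $4b\le3\tau/4$, we obtain $p(h)-e^{\tau/4}p_\nu(h)\ge(e^{\tau/4}-1)b$. This is the claim.

(b) By Lemma 1, $p'\le e^\theta p+r_1$ and $q\le e^\theta q'+r_2$ pointwise, where $r_1,r_2\ge0$ have total mass at most $\delta$ and $2\delta$. Let $v=\min\{1,p/q\}$, and define $v'$ likewise. Then
$$v'q\le e^\theta p'+r_2\le e^{2\theta}p+2r_1+r_2.$$
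So $v'\le e^{2\theta}v+(2r_1+r_2)/q$ wherever $q>0$.

The map $x\mapsto\min\{1,x\}^\lambda$ is $\lambda$-Lipschitz on $[0,\infty)$, and $q\ge b^2\bar p$. Hence $g_1=(h'-e^{2\lambda\theta}h)_+$ satisfies $\bar p(g_1)\le4\lambda\delta/b^2$.

By symmetry, $g_2=(h-e^{2\lambda\theta}h')_+$ satisfies the same bound under $\bar p'$. Lemma 1 then gives $\bar p(g_2)\le9\lambda\delta/b^2$. Take $g=g_1+g_2$. ∎

For the next lemma, let $M'\in\{M-1,M\}$. Let $f:\mathcal Z^{M'}\to(0,\infty)$ be symmetric with $\sup f\le e^{2L}\inf f$. Assume that changing one argument changes $f$ by a factor of at most 9.

Fill $M'$ columns with $R$ i.i.d. draws each from $\pi$. A *transversal* picks one entry from each column. Let $F$ be the average of $f$ over all transversals. Let $\varphi(x)$ be the same average with the first argument fixed to $x$.

**Lemma 5.** *We have $\Pr[F>e\,f(\pi)]\le e^{-5L}$. If $\pi(\bot)\ge\frac14$, then also*
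$$\mathbb E\,\|\varphi-\varphi(\bot)\|_{L^2(\pi)}^2=O(L/M)\,f(\pi)^2.$$

*Proof.* Fix the array, and choose a transversal with probability proportional to $f$. This distribution has KL divergence at most $2L$ from uniform. Write $t_{a,r}/R$ for the probability that it uses entry $r$ of column $a$. Then $t_{a,r}\in[\frac19,9]$, and these numbers average to 1 in each column.

Divergence from a product measure is at least the sum of the marginal divergences. Also, $t\ln t-t+1\ge(t-1)^2/18$ on $(0,9]$. So for every array,
$$\sum_{a,r}(t_{a,r}-1)^2\le36LR. \tag{5}$$

Let $F_{a,r}$ be the average over transversals that avoid entry $(a,r)$. It does not depend on that entry, and
$$F_{a,r}=F\Big(1-\frac{t_{a,r}-1}{R-1}\Big).$$
Thus $|\ln F-\ln F_{a,r}|\le2|t_{a,r}-1|/R\le16/R$. By (5), the squares of these differences sum to at most $v=144/L^3$.

Since $\phi(x)\le x^2$ for $|x|\le1$, the log-Sobolev inequality gives $\mathrm{Ent}(F^\alpha)\le v\alpha^2\mathbb EF^\alpha$ for $0<\alpha\le R/16$. Equivalently, $\frac d{d\alpha}(\alpha^{-1}\ln\mathbb EF^\alpha)\le v$. Integrating and using $\mathbb E\ln F\le\ln\mathbb EF=\ln f(\pi)$ yields
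$$\mathbb E\,(F/f(\pi))^\alpha\le e^{v\alpha^2}.$$
Taking $\alpha=6L$ proves the tail bound. Taking $\alpha=2$ gives $\mathbb EF^2\le2f(\pi)^2$.

Given the other columns, $F^2\sum_r(t_{1,r}-1)^2/(R-1)$ is the unbiased sample variance of $\varphi$ on column 1. By symmetry among the columns and (5),
$$\mathbb E\,\mathrm{Var}_\pi\varphi\le\frac{36LR}{M'(R-1)}\,\mathbb EF^2=O(L/M)\,f(\pi)^2.$$
Finally, $\pi(\bot)\ge\frac14$ implies $\|\varphi-\varphi(\bot)\|^2_{L^2(\pi)}\le5\,\mathrm{Var}_\pi\varphi$. ∎

**Lemma 6.** *Let $f:\mathcal Z^{M'}\to[b,1+b]$ be symmetric, and suppose one argument changes it by a factor of at most $e$. If $\psi$ is symmetric, $|\psi|\le f$ and $\pi(\bot)\ge\frac14$, then*
$$\|\nabla_\pi\psi\|_{L^2(\pi)}=O\big(\sqrt{L/M}\big)f(\pi),\qquad \|\nabla_\pi\psi\|_\infty\le2e\,f(\pi).$$

*Proof.* In Lemma 5, $\nabla_\pi f=\mathbb E[\varphi-\varphi(\bot)]$. Apply that lemma and Jensen's inequality to $2f+\psi$ and to $2f$, and subtract. The second bound holds because fixing one argument changes the mean of $f$ by a factor of at most $e$. ∎

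### C.2 Proof of Theorem 4 for SampledWitness

Write $f=f_h$ and $\pi=\pi_s$. Since $|\chi_y|\le2$, we have $\|G\|_\infty\le32M$, and clearly $G(\bot)=0$.

For the analysis, add an independent first column to the array. Then $\varphi(x)=b+K_x(h)$. Put
$$G^\circ=M(\varphi-\varphi(\bot))/f(\pi).$$
The expectation of $G^\circ$ is the output of ExactWitness.

Let $\bar G$ be the expectation of $G$ given $s$ and the array. Directly from the definitions,
$$\bar G(x)=\frac{16f(\pi)}Q\Big(G^\circ(x)-\frac M{f(\pi)}\sum_yh(y)\big(K_x(y)-eK_\bot(y)\big)_+\Big).$$
The last sum is at most $\delta$, because $A$ is DP. The prefactor is at most 1. It equals 1 when $F\le e\,f(\pi)$, since then $K_\bot(h)\le eF\le8f(\pi)$.

**W.1.** By Lemma 5,
$$\mathbb E\|\bar G-G^\circ\|_\infty\le(M/b)(\delta+e^{-5L})\le e^{-2L}.$$
Combine this with (2) and Lemma 4(a).

**W.2.** Given $s$ and the array, $G(x)$ has variance $O(M)$, and $|\bar G|\le|G^\circ|+1$. Lemma 5 gives $\mathbb E[\pi_s(G^2)\mid s]=O(ML)$. Since $\mu\le\pi_s/s$,
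$$\mathbb E\,\mu(G^2)\le\int_0^1O\big(\min\{ML/s,\ M^2\}\big)\,ds=O(ML^2).$$
The same bound holds for $\nu$.

**W.3.** If index $i$ is picked, the record says only "spent". Otherwise it lists $s$, the picked indices, the array and $y_1,\dots,y_M$. These determine $G$, so we take $G^i=G$.

Compare two values of $(x_i,w_i)$, using the same coins in step 1. The picked indices do not depend on the data. If $i$ is not picked, the arrays and the laws $K_x$ coincide.

Take $g$ from Lemma 4(b). We have $\mathbb E\,p_\pi(g)=\bar p(g)$ and $\mathbb EK_\bot(g)\le e\,\bar p(g)+\delta$. By Markov's inequality, except with probability $O(e^{-13L})$,
$$p_\pi(g)+K_\bot(g)\le e^{-14L}\le\theta b.$$
On this event, Lemmas 1 and 4(b) and the bound $Q\ge16b$ give $Q'=(1\pm O(\lambda\theta))Q$. Hence
$$|\rho'(y)-\rho(y)|\le O(\lambda\theta)\rho(y)+K_\bot(y)g(y)/b\qquad\text{for all }y\in\mathcal Y.$$
The mass of $*$ is at least $\frac12$ and changes by $O(\lambda\theta)$. So $\rho$ and $\rho'$ are $(O(\lambda\theta),O(e^{-13L}))$-indistinguishable. Composing the $M$ draws and adding the exceptional probability gives parameters $(O(\lambda\theta\sqrt{ML}),\,O(e^{-12L}))$. ∎

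### C.3 Proof of Theorem 4 for ExactWitness

Condition W.1 follows from (2) and Lemma 4(a). Lemma 6 gives $\|G\|_\infty\le2eM$ and
$$\|G\|_{L^2(\mu)}\le O(\sqrt{ML})\int_0^1s^{-1/2}\,ds.$$
The same holds for $\nu$, which proves W.2.

For W.3, change $(x_i,w_i)$, allowing also the new weight 0. Denote the new quantities by primes, with $f=f_h$ and $f'=f_{h'}$. Define
$$\|u\|_*^2=\frac1N\sum_{i'\ne i}u(x_{i'})^2,$$
where the sum runs over both pools.

Fix $s$ and write $\pi=\pi_s$ and $\pi'=\pi'_s$. For $v\in[0,1]$, let $\pi_{(v)}=(1-v)\pi+v\pi'$. All unchanged weights are at least $\frac14$, so
$$\|u\|_*\le a_s\|u\|_{L^2(\pi_{(v)})},\qquad a_s=2\min\{s,1-s\}^{-1/2}.$$

*Changing the measure.* Write $\pi'-\pi=a(\alpha'-\alpha)$, where $a\le1/N$ and $\alpha,\alpha'$ are probability measures. On $\mathcal Z^{M-1}$, define
$$\psi(z)=\int f'(z,\cdot)\,d(\alpha'-\alpha),\qquad \tilde f(z)=\int f'(z,\cdot)\,d\pi_{(v)}.$$
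Then $|\psi|\le2\varepsilon\tilde f$ and $\tilde f(\pi_{(v)})=f'(\pi_{(v)})$. Moreover,
$$\frac d{dv}\nabla_{\pi_{(v)}}f'=(M-1)a\,\nabla_{\pi_{(v)}}\psi,\qquad \Big|\frac d{dv}\ln f'(\pi_{(v)})\Big|\le\theta.$$
Apply Lemma 6 to $\psi/(2\varepsilon)$ and to $f'$, and integrate over $v$. The function $\nabla_{\pi_{(v)}}f'/f'(\pi_{(v)})$ changes by $O(a_s\theta\sqrt{L/M})$ in $\|\cdot\|_*$, and by $O(\theta)$ in $\|\cdot\|_\infty$.

*Changing the test.* By Lemma 4(b), $f'-f=\psi_1+\psi_2$ for symmetric functions with $|\psi_1|\le4\lambda\theta f$ and $|\psi_2(z)|\le\mathbb E\,g(A(z))$. Put $\omega_s=p_\pi(g)+\delta$. Privacy of $A$ gives $\|\nabla_\pi\psi_2\|_\infty+|\psi_2(\pi)|=O(\omega_s)$. Now use the identity
$$\frac{\nabla_\pi f'}{f'(\pi)}-\frac{\nabla_\pi f}{f(\pi)}=\frac{\nabla_\pi(f'-f)}{f(\pi)}-\frac{\nabla_\pi f'}{f'(\pi)}\cdot\frac{f'(\pi)-f(\pi)}{f(\pi)}.$$
By Lemma 6, this difference is $O(a_s\lambda\theta\sqrt{L/M}+\omega_s/b)$ in $\|\cdot\|_*$, and $O(\lambda\theta+\omega_s/b)$ in $\|\cdot\|_\infty$.

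*Combining the two.* We have $\int a_s\,ds=O(1)$ and $M\int\omega_s\,ds/b\le\theta$. Therefore
$$\|G'-G\|_*=O(\lambda\theta\sqrt{LM}),\qquad \|G'-G\|_\infty=O(\lambda\theta M)\le L^{-2}.$$

Let the record be $(G(x_{i'})+\sigma\xi_{i'})_{i'\ne i}$. It is a Gaussian mechanism with sensitivity $O(\lambda\theta\sqrt{LMN})$ and $\sigma=\sqrt M$, so it is $(O(L^3\theta\sqrt N),e^{-12L})$-DP. Let $G^i$ be the output computed with $w_i=0$, which does not depend on $(x_i,w_i)$. This proves W.3. ∎

## D Proof of Main Theorem

The algorithm uses $n=4L(J+1)N$ samples, and $M=O(mL)$. Both choices of $N$ below lie in $[L^{16}M^2,e^{4L}]$.

For SampledWitness, take $N=\lceil L^{16}(M^2+\varepsilon M\sqrt k)\rceil$. By Theorem 4,
$$\kappa=O(L^{7/2})\,\frac{\varepsilon M(M+\sqrt k)}N\le L^{-4}.$$

For ExactWitness, take $N=\lceil L^{16}(M^3+M\sqrt k)\rceil$. Then
$$\kappa=O(L^{7/2})\,\varepsilon\Big(\frac{M^{3/2}}{\sqrt N}+\frac{M\sqrt k}N\Big)\le\varepsilon L^{-4}.$$

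Theorem 3 gives the failure bound in both cases. ExactWitness spends no samples, so Theorem 3 also gives privacy in the second case. ∎

## E Proof of Lower Bound

It suffices to prove the two terms of Theorem 2 separately. Write $\ell=\ln(2/\beta)$, and assume without loss of generality that $n\ge1$.

### E.1 The first term

Let $d=\lfloor\varepsilon^2m/(8\ln(2/\delta))\rfloor$, so that $d\ge\ell$. Let $P$ be the product distribution on $\{\pm1\}^d$ with mean $v$.

In every round the analyst submits the same algorithm. It adds $\mathcal N(0,I/m)$ to the sample mean and rounds each coordinate, independently and without bias, to the grid $m^{-1/2}\mathbb Z$. The mean has sensitivity $2\sqrt d/m$, so A.1 holds.

Let $V_t=\sum_{j\le t}(y_j-v)$, $a=\sqrt{6\ell/m}$ and $r=\sqrt{15d/m}$. Define
$$B_t=\big\{y:\ \langle y-v,V_{t-1}\rangle>a\|V_{t-1}\|\ \text{ or }\ \|y-v\|>r\big\}.$$
On a fresh batch, $y-v$ has independent centered coordinates, each sub-Gaussian with variance proxy $3/m$. So the first event has probability at most $e^{-\ell}$. By [HKZ12], $\|y-v\|^2\le\frac3m(d+2\sqrt{d\ell}+2\ell)\le r^2$ except with probability $e^{-\ell}$. Thus A.2 holds.

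If the curator does not fail, then $\|V_t\|^2\le(\|V_{t-1}\|+a)^2+r^2$. Induction gives $\|V_k\|\le ak+r\sqrt k$. Hence, with probability at least $9/10$, the average answer $\bar y$ satisfies
$$\|\bar y-v\|^2\le\frac{12\ell}m+\frac{30d}{km}. \tag{6}$$

The submitted algorithm does not depend on $v$, so $\bar y$ is an estimator based only on the $n$ samples. Draw $v$ uniformly from $\{\pm\alpha\}^d$, with $\alpha=1/(4\sqrt n)$. In each coordinate, the two possible laws of the data have KL divergence at most $3n\alpha^2$. By Pinsker's inequality, their total variation distance is at most $1/3$.

Any estimator therefore gets each sign wrong with probability at least $1/3$. So with probability at least $1/5$ it gets at least $d/6$ signs wrong, and then $\|\bar y-v\|^2\ge d/(96n)$. This event intersects the event (6), which gives
$$n\ge c\,m\min\{k,\ d/\ell\}.$$

### E.2 The second term

We use the following consequence of the information-theoretic theorem of [SU15]. There is a constant $c_0>0$ such that, on a sufficiently large finite domain, the following holds. Any mechanism that answers $k$ adaptive queries $q:\mathcal X\to[0,1]$ to within $1/4$ of $P(q)$, with probability at least $4/5$ for every $P$ and every analyst, needs at least $c_0\sqrt k$ samples.

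Let $\rho=C_1\ell/(\varepsilon m)$ for a large constant $C_1$. The hypothesis on $m$ ensures $\rho\le1$. Add a point $\circ$ to the domain, set $q(\circ)=0$, and let $P'=\rho P+(1-\rho)\delta_\circ$. For a query $q$, submit the $\varepsilon$-DP algorithm that outputs
$$\frac{\sum_{i\le m}q(x_i)+\mathrm{Lap}(1/\varepsilon)}{\rho m},$$
rounded to a multiple of $1/100$. Let failure mean an error above $1/4$ relative to $P(q)$. Bernstein's inequality and the Laplace tail bound give A.2 under $P'$.

By Markov's inequality, $\lceil10\rho n\rceil$ samples from $P$ suffice to simulate $n$ samples from $P'$, except with probability $1/10$. The curator thus yields a mechanism of the kind above, so $\lceil10\rho n\rceil\ge c_0\sqrt k$.

For $k$ above an absolute constant, this gives $n\ge c\,\varepsilon m\sqrt k/\ell$. For smaller $k$, the bound follows from E.1. ∎
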